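\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Comp}{\mathrm{Comp}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\cpy}{\mathsf{copy}}
\newcommand{\halt}{\mathsf{halt}}
\newcommand{\tick}{\mathsf{t}}
\newcommand{\Ball}{\mathcal{B}}

\title{Stacking a Random Finite-State Machine\\ Yields a Resource-Bounded Universal Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the \emph{architecture-based complexity} of Feder, Urbanke and Fogel for \emph{cascaded finite-state machines}. Draw the table of a $k$-state machine uniformly at random, over a sufficiently large fixed alphabet, and stack copies of it. After a data-independent warm-up, the stack reads one bit per step and predicts the next bit from the votes of its layers. We prove that the induced prior on predictors is at least $k^{-O(1)}$ times a resource-bounded \emph{Solomonoff prior}. The programs allowed are those that print Boolean formulas for the predictor in time $t$ and whose length is at most a fraction $1-\eta$ of the number of bits in the table. Here $\eta>0$ is any constant, and the depth and warm-up must exceed a fixed polynomial in $k+t$. With a converse bound, this places the prior complexity of such a predictor between its \emph{Kolmogorov complexity} and its time-bounded Kolmogorov complexity, up to an \emph{additive} $O(\log k)$ when depth and warm-up are polynomial in $k$. It follows that the cascade matches every architecture that fits these resource bounds, on every target and every data sequence, up to $O(\log k)$ bits plus the length of that architecture's specification. Depth and the sharing of the table are both needed. The proof shows that a constant number of states can use almost all of the remaining random table as a program tape.
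\end{abstract}

\section{Introduction}

We identify the inductive bias of a layered architecture built from finite-state machines. Our setting is the framework of Feder, Urbanke and Fogel \cite{FUF}. The learner is the Bayesian mixture with a \emph{uniform} prior on the parameters, and the complexity of a target is the negative logarithm of the prior mass near it. Those authors argue that an architecture succeeds when its complexities span a \emph{broad range} and are small on the signals of interest. They attribute this to layering, and they suggest that other layered architectures could equal or surpass neural networks. For language, their candidate is a cascade of finite-state machines.

There is a natural ceiling on how good an architecture can be in this sense. Solomonoff's \emph{universal prior} \cite{Solomonoff} gives a target of Kolmogorov complexity $K$ a mass of about $2^{-K}$, and it dominates every computable prior. However, it is built around a universal interpreter, and a uniformly drawn transition table comes with neither an interpreter nor a program tape. General arguments show that uniform parameters make complex functions unlikely \cite{DCL,VCL}. Learning requires the opposite inequality: \emph{every} simple function should be likely.

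We prove this inequality for a cascade whose layers share one uniformly random $k$-state table. The coefficient in front of the program length is exactly one, and the overhead is $O(\log k)$ bits. The inequality holds for programs almost as long as the table itself. It requires a large enough fixed alphabet between the layers. It also requires a depth and a warm-up that are polynomial in $k$ and in the time the program takes to print formulas for the predictor. After the warm-up, the cascade is an ordinary finite-state predictor and takes one step per data symbol.

An additive overhead matters because it compares \emph{measures}. An over-parameterized network favors a target by representing it, or approximating it, in a great many ways. Simulating one of these networks would cost its full parameter count. Our bound can be summed over all of them. The cascade therefore inherits the volume effects of any architecture that fits the resource bounds, even when we do not know what those effects are.

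In summary, layering alone can turn a uniform prior into a resource-bounded universal one. Section~\ref{sec:complexity} states the main theorem, and Section~\ref{sec:regret} derives the regret bounds. Section~\ref{sec:role} explains the mechanism, and Section~\ref{sec:prior} discusses prior work and limitations. The appendices contain the proofs.

\section{Setup, Cascades, and Regret}
\label{sec:setup}

We consider online prediction of $n$ bits under log loss. Logarithms are to base two. A \emph{predictor of horizon $n$} is a function $f:\{0,1\}^{<n}\to\mathbb{Q}\cap(0,1)$, where $f(x^j)$ is the probability given to $x_{j+1}=1$. It defines a distribution $P_f$ on $\{0,1\}^n$.

\paragraph{The cascade.}
Let $\Sigma=\{0,1,\dots,q-1\}$ and $[k]=\{1,\dots,k\}$. The parameter is the table of a finite-state machine,
\[
\theta:\ [k]\times\Sigma\ \longrightarrow\ [k]\times\Sigma\times\{0,1,\bot\}.
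\]
For each state and input letter it lists a next state, an output letter, and a \emph{vote}, where $\bot$ means abstention. The set $\Theta$ of all tables has
\[
\log|\Theta|=kq\log(3kq).
\]
The cascade consists of $\ell$ copies of this machine, all started in state $1$. At each time step, layer $1$ reads the next input letter, and layer $i+1$ reads the letter that layer $i$ has just output. The input is
\[
0^m\,1\,x_1x_2\cdots x_{n-1}.
\]
The \emph{warm-up} $0^m$ does not depend on the data and incurs no loss. It only determines the states in which the layers meet the data. At time $m+1+j$ the cascade has read $x^j$. If $N_a$ layers vote for $a$ at that time, it predicts
\begin{equation}
\label{eq:votes}
f_\theta(x^j)=\frac{N_1+1}{N_0+N_1+2}.
\end{equation}
This is a finite-state counterpart of a stacked recurrent network in which every layer feeds the output \cite{Graves} and the weights are shared across depth \cite{Dehghani}.

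\paragraph{Prior, mixture, and complexity.}
Let $w$ be uniform on $\Theta$, and write $w(f)=w\{\theta:f_\theta=f\}$ for the induced prior on predictors. The learner is the mixture $Q=\sum_f w(f)P_f$. For any source $P$ on $\{0,1\}^n$, put
\[
\Ball(P,\epsilon^2)=\Bigl\{f:\tfrac1n\KL(P\,\|\,P_f)\le\epsilon^2\Bigr\},
\qquad
\Comp(P,\epsilon^2)=-\log w\bigl(\Ball(P,\epsilon^2)\bigr).
\]
This is the prior complexity of \cite{FUF}. We measure distance from $P$ rather than from its projection on the class. That only shifts $\epsilon^2$, and it lets us compare different classes. The online regret satisfies \cite{Barron,FUF}
\begin{equation}
\label{eq:barron}
\tfrac1n\KL(P\,\|\,Q)\le\epsilon^2+\tfrac1n\Comp(P,\epsilon^2).
\end{equation}

\section{Universal Priors}
\label{sec:universal}

Encode the context $x^j$ by the $n$-bit word $0^{n-1-j}1x^j$. A \emph{description} consists of $n$, written in unary, and two lists $\Phi_0,\Phi_1$ of Boolean formulas in $n$ variables over $\wedge,\vee,\neg$. It describes the predictor given by (\ref{eq:votes}), where now $N_a$ is the number of formulas in $\Phi_a$ that the encoded context satisfies.

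Every predictor has a description. If $f(x^j)=a/b$, take the conjunction that recognizes $x^j$, and put $a-1$ copies of it in $\Phi_1$ and $b-a-1$ copies in $\Phi_0$. The format therefore affects only running times.

Fix a universal prefix machine $U$ that simulates other machines with polynomial slowdown. It reads its program from a one-way tape, so the halting programs form a prefix-free set. Define
\[
\mu_{d,t}(f)=\sum\Bigl\{2^{-|p|}:\ |p|\le d,\ \text{$U(p)$ halts within $t$ steps and prints a description of $f$}\Bigr\}.
\]
Let $\mu(f)$ be the same sum without the two bounds. This is the universal prior on predictors. Let $K(f)$ be the length of a shortest program for $f$, and let $K^t(f)$ be the length of a shortest one that halts within $t$ steps. Levin's coding theorem states that $-\log\mu(f)=K(f)+O(1)$; see \cite[Section~4.3]{LV}.

\section{Model Complexity}
\label{sec:complexity}

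Our main result bounds the prior of the cascade on both sides by universal priors. Its proof occupies Appendices~\ref{app:read}--\ref{app:main}.

\begin{theorem}
\label{thm:main}
For every $\eta\in(0,1)$ there is $q_0$ such that, for every $q\ge q_0$, there is a constant $C$ with the following property. Let $k\ge C$ and $n,t\ge1$, and suppose that
\[
\ell,\,m\ \ge\ (k+t)^C,
\qquad
d=\bigl\lfloor(1-\eta)\log|\Theta|\bigr\rfloor .
\]
Then every predictor $f$ of horizon $n$ satisfies
\begin{equation}
\label{eq:main}
k^{-C}\,\mu_{d,t}(f)\ \le\ w(f)\ \le\ C\,(k\ell mn)^2\,\mu(f).
\end{equation}
\end{theorem}

The lower bound is the substance of the theorem. It does not deteriorate as $\ell$ and $m$ grow, so redundant layers cost nothing. From now on $\eta$ and $q$ are fixed as in Theorem~\ref{thm:main}. Constants may depend on them and on $U$.

\begin{corollary}
\label{cor:K}
Under the assumptions of Theorem~\ref{thm:main}, for every source $P$ and every $\epsilon^2\ge0$, with $\Ball=\Ball(P,\epsilon^2)$,
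\[
-\log\mu(\Ball)-2\log(k\ell mn)-O(1)\ \le\ \Comp(P,\epsilon^2)\ \le\ -\log\mu_{d,t}(\Ball)+C\log k .
\]
Every predictor $f$ of horizon $n$ with $K^t(f)\le d$ satisfies
\begin{equation}
\label{eq:K}
K(f)-2\log(k\ell mn)-O(1)\ \le\ -\log w(f)\ \le\ K^t(f)+C\log k .
\end{equation}
\end{corollary}

In (\ref{eq:K}) we have $n\le t\le\ell$. Both error terms are therefore $O(\log k)$ when $\ell$ and $m$ are polynomial in $k$. If in addition $K^t(f)=K(f)+O(\log k)$, then
\[
-\log w(f)=K(f)+O(\log k).
\]

\paragraph{The complexity range.}
No prior can give mass $2^{-j}$ to more than $2^j$ models. The cascade comes within a polynomial factor of this limit at all levels $j$ simultaneously, up to almost the size of its table.

\begin{corollary}
\label{cor:range}
There is a constant $C'$ with the following property. Let $k\ge C'$, $n=d$ and $\ell,m\ge k^{C'}$. For every integer $1\le j\le d-C'\log k$, at least $2^{j-1}$ predictors satisfy
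\[
j-1\le-\log w(f)\le j+C'\log k .
\]
\end{corollary}

The range thus extends from $O(\log k)$ to about $(1-\eta)\log|\Theta|$, with no gaps wider than $O(\log k)$. No model in the class has complexity above $\log|\Theta|$.

\section{Regret Bounds}
\label{sec:regret}

Together with (\ref{eq:barron}), Corollary~\ref{cor:K} bounds the regret for every source. For individual sequences, the inequality $Q\ge w(f)P_f$ gives
\[
\log\frac{P_f(x^n)}{Q(x^n)}\le K^t(f)+C\log k
\qquad\text{for all $x^n$, whenever $K^t(f)\le d$.}
\]
The uniform bound for the same class is $\log|\Theta|$, which is of order $k\log k$.

We can also compete with an entire architecture. An \emph{architecture with $d_A$ parameter bits and time $t$} is a binary word $A$ with the following property. For each $u\in\{0,1\}^{d_A}$, the word $Au$ is a program that halts within $t$ steps and prints a description of a predictor $f_u$ of horizon $n$. The word $A$ is the specification of the architecture, that is, its source code and its dimensions. Let $w_A$ be the law of $f_u$ for uniform $u$, and let $\Comp_A$ and $Q_A$ be the resulting complexity and mixture. Priors such as discretized Gaussians are included, with $u$ as the random bits of the sampler.

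\begin{corollary}
\label{cor:arch}
Under the assumptions of Theorem~\ref{thm:main}, let $A$ be an architecture with time $t$ and $|A|+d_A\le d$. Put $\Delta=|A|+C\log k$.
\begin{enumerate}
\item[(a)] For every source $P$ and every $\epsilon^2\ge0$, we have $\Comp(P,\epsilon^2)\le\Comp_A(P,\epsilon^2)+\Delta$.
\item[(b)] For every sequence $x^n$, we have $-\log Q(x^n)\le-\log Q_A(x^n)+\Delta$.
\item[(c)] If $f$ is drawn from $w_A$, then $-\log w(f)\le K(f)+\Delta+\log k$ with probability at least $1-1/k$.
\end{enumerate}
\end{corollary}

The same cascade serves all such architectures. Its table needs only about $1/(1-\eta)$ times as many bits as the competitor has. For a fixed design with dimensions polynomial in $k$, we have $|A|=O(\log k)$. Part (c) then removes the gap between $K$ and $K^t$ in (\ref{eq:K}) for typical targets.

\paragraph{When the depth is polynomial.}
Suppose that an architecture outputs a probability in $(0,1)$ with $O(\log k)$ binary digits. Suppose also that this output is computed from the parameters and the context by a circuit of fan-in two and depth $O(\log k)$, constructible in time $k^{O(1)}$. Comparing the output with each possible threshold gives a description in time $t=k^{O(1)}$. Hence polynomial $\ell$ and $m$ suffice. This covers uniform threshold circuits of constant depth and polynomial size, which are known to simulate transformers of fixed depth and logarithmic precision \cite{MS}. Other computable architectures are covered with a larger $t$, which may be exponential in $n$.

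\section{The Role of the Architecture}
\label{sec:role}

\subsection{Where the Prior Mass Comes From}

The usual way to bound a prior mass from below is to fix a small subnetwork and disconnect everything else. Here each fixed table entry costs about $\log k$ bits. We therefore fix only a \emph{core} with a constant number of states, and the core is the same for all targets. The target is selected by the part of the table that stays random. The construction has three ingredients.

\begin{enumerate}
\item \emph{The warm-up computes.} Each layer passes a slightly edited word to the next one. During the warm-up, each edit is one step of a queue machine.

\item \emph{The table reads itself.} A layer can leave the core and run the random states on a test word, and the layers above it can read the result. Since the table is shared, repeated tests reveal most of its transitions. These supply almost $\log|\Theta|$ random bits, which serve as a program for $U$. A layer that has left the core must return before the data arrive. By Cayley's formula, it costs only $\log k+O(1)$ bits to require that the zeros of the warm-up lead every random state back.

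\item \emph{The result is stored along the depth.} The queue machine leaves each of the later layers in a state that performs one elementary operation on the data. Together these layers evaluate the formulas printed by $U$, with no delay.
\end{enumerate}

\subsection{Depth and Sharing Are Both Needed}

Let $n=2T$, and let $P$ be the \emph{noisy copy source}. Its first $T$ bits are uniform. Its last $T$ bits repeat them, each flipped independently with probability $1/8$. For comparison, we also consider the cascade in which each layer has its own independent uniform table.

\begin{proposition}
\label{prop:need}
There are constants $C',c'>0$ such that the following hold for the noisy copy source, whenever $k\ge\max\{C',2T\}$.
\begin{enumerate}
\item[(a)] With a shared table and $\ell,m\ge k^{C'}$, we have $\Comp(P,\epsilon^2)\le C'\log k$ for every $\epsilon^2\ge0$.
\item[(b)] If $\ell\log k+1\le T/4$, then $\Comp(P,1/10)=\infty$, whether or not the table is shared.
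\item[(c)] With independent tables, $\Comp(P,1/10)\ge c'T/\log k-C'$ for all $\ell$ and $m$.
\end{enumerate}
\end{proposition}

For $k=2T$, the gap between (a) and (c) is exponential. The proofs of the corollaries and of this proposition are in Appendix~\ref{app:cor}.

\section{Contributions and Relation to Prior Work}
\label{sec:prior}

\paragraph{Main contributions.}
\begin{enumerate}
\item \textbf{A coding theorem for a uniform prior.} Within the stated bounds on length and time, a cascade of one random table dominates the universal prior up to a factor polynomial in $k$. To our knowledge, no bound with coefficient one and logarithmic overhead was known for a uniform prior on transition tables or network weights.
\item \textbf{An optimal complexity range.} The packing limit is met, up to a polynomial factor, at all levels up to about a fraction $1-\eta$ of the table size.
\item \textbf{A comparison of architectures.} The suggestion of \cite{FUF} that finite-state cascades can rival neural architectures holds for this cascade, in the precise sense of Corollary~\ref{cor:arch}.
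\end{enumerate}

\paragraph{Relation to prior work.}
\emph{Simplicity bias.}
Dingle, Camargo and Louis \cite{DCL} proposed bounding the probability of an output from above by a decreasing exponential of its complexity. This was applied to neural networks in \cite{VCL,Mingard}. The right side of (\ref{eq:main}) is the standard argument behind such bounds. Delahaye and Zenil \cite{DZ} use the uniform distribution on small Turing machine tables as a numerical substitute for the universal prior. Theorem~\ref{thm:main} justifies a substitution of this kind for large tables in our model. It says nothing about their small machines.

\emph{Lower bounds on prior mass.}
Buzaglo et al.\ \cite{Buzaglo} bound the mass of a narrow teacher under uniform quantized weights. Their complexity bounds grow at least linearly with the width of the student. Vaintrob and H\"anni \cite{VH} relate learnability in infinitely wide mean-field networks to representability at polynomial width. Feder, Fogel, Urbanke and Shoshani \cite{LSA} find the leading term of the prior complexity of sparse uniform distributions in a layered simplex architecture. Our bound is in terms of arbitrary programs, and its loss is additive.

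\emph{Networks and Kolmogorov complexity.}
Shaw et al.\ \cite{Shaw} construct asymptotically optimal description-length objectives for transformers, with priors designed for that purpose. Musat \cite{Musat} relates the smallest weight norm of a looped network to $K/\log K$, where $K$ is the Kolmogorov complexity. That result concerns the best single parameter vector, whereas ours concerns volume under the uniform prior.

\emph{Finite-state prediction and cascades.}
Universal prediction against finite-state machines is treated in \cite{FMG}. The expressive power of cascades is the subject of Krohn--Rhodes theory \cite{KR}, and uniform sample complexity bounds for cascades appear in \cite{Ronca}.

\emph{Sources of the techniques.}
Storing information in the targets of transitions goes back to Chaitin \cite{Chaitin} and to the introspective machines of Ben-Amram and Petersen \cite{BAP}. Their tables are designed. Ours must be read as it is drawn, since we can afford only $O(\log k)$ bits of conditioning. Identifying the states of a random automaton by short experiments is due to Trakhtenbrot and Barzdin \cite{TB}. Chapuy and Perarnau \cite{CP} use tree-shaped transition maps to synchronize random automata. Computation with a queue goes back to Post \cite{Post}. The evaluation of formulas uses the theorems of Spira \cite{Spira} and Barrington \cite{Barrington}.

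\paragraph{Scope and limitations.}
The theorem concerns the cascade of Section~\ref{sec:setup}, with its shared table, its warm-up, and its readout from all layers. We have not optimized $q_0$ or $C$, and the values that the proof gives are large. We do not know whether the overhead $O(\log k)$ can be reduced. The results are information-theoretic. We give no efficient method for computing the mixture, and we make no claim about gradient-based training.

\appendix

\section{Reading a Random Table -- Details}
\label{app:read}

We first show that experiments on a random machine yield almost as many random bits as its table contains. Closeness to uniform in total variation would not be enough. We need a lower bound on the probability of \emph{each} program.

Let $\Pi\subset\Sigma$ be a set of \emph{probe letters}. Let $F$ be a set of $k'$ states with a distinguished state $s_*$. A \emph{random machine on $(F,\Pi)$} assigns to each pair in $F\times\Pi$ a uniform next state in $F$ and a uniform output in $\Sigma$, all independently. The entries that belong to one input letter form its \emph{column}.

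For a nonempty word $v$ over $\Pi$, let $\ask(v)$ be the parity of the last output when the machine reads $v$ from $s_*$. For a binary word $p$ and an integer $Y\ge0$, write $p\preceq Y$ if $p$ is a prefix of the infinite binary expansion of $Y$, read from the least significant digit.

\begin{lemma}
\label{lem:read}
There is an algorithm \textsc{Read}, which takes $|\Pi|$ and an integer $g$ as inputs and has access to $\ask$, with the following property. For every $\eta\in(0,1)$ and every integer $\sigma\ge0$ there are $g$ and $q_0$ such that the following holds for $q\ge q_0$ and $|\Pi|=q-\sigma$. Fix $c\ge0$, let $k$ be sufficiently large, and put $k'=k-c$ and $d=\lfloor(1-\eta)kq\log(3kq)\rfloor$. Then there is an event $\mathcal G$ on which \textsc{Read} halts within $k^{O(1)}$ steps and returns an integer $Y$, and
\[
\Pr\bigl(\mathcal G\cap\{p\preceq Y\}\bigr)\ \ge\ k^{-5}\,2^{-|p|}
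\qquad\text{for every $p$ with $|p|\le d$.}
\]
\end{lemma}

\begin{proof}
Put $\gamma=\eta/5$, and choose $g\ge2$ with $e(1-\gamma)^{g-2}\le1/2$. Choose $q_0$ so that $q-\sigma-g-4\ge(1-\gamma)q$ for all $q\ge q_0$. Split $\Pi$ into a single letter $b$, a set $\Pi_1$ of three letters, a set $\Pi_2$ of $g$ letters, and the remaining set $\Pi_3$. Then $|\Pi_3|\ge(1-\gamma)q$. The four steps below rest on these four independent groups of columns. Put $L=\lceil2\log k\rceil$. A uniform output has each parity with probability between $1/3$ and $2/3$.

\emph{Step 1: learning the scale.}
The algorithm evaluates $\ask(b),\ask(b^2),\dots$ and counts the odd answers before the first even one. Let $\mathcal G_1$ be the event that this count is $L$. The first $L+1$ states on the $b$-path from $s_*$ are distinct with probability $1-O(L^2/k)$. In that case their outputs are independent. Hence, for large $k$,
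\[
\Pr(\mathcal G_1)\ge(1-o(1))\,3^{-L-1}\ge k^{-4}.
\]

\emph{Step 2: naming the states.}
The \emph{signature} of a state $s$ lists the parities of the $L$ outputs on the word $a^L$ read from $s$, for each $a\in\Pi_1$. The algorithm can find the signature of the state reached by a word $v$. It evaluates $\ask(va^i)$ for $1\le i\le L$ and $a\in\Pi_1$.

Fix states $s\ne s'$ and a letter $a\in\Pi_1$. Reveal the first $L$ states of the $a$-paths from $s$ and from $s'$, one transition at a time. Until a state repeats, each transition is fresh and hits an earlier state with probability at most $2L/k'$. So the $2L$ states are distinct except with probability at most $4L^2/k'$. If they are distinct, the two parity sequences agree with probability at most $(5/9)^L\le1/k$.

The three columns are independent. Therefore $s$ and $s'$ have the same signature with probability at most $(4L^2/k'+1/k)^3$. Let $\mathcal G_2$ be the event that all $k'$ signatures are distinct. A union bound over pairs gives $\Pr(\mathcal G_2)=1-o(1)$.

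\emph{Step 3: reaching most states.}
Let $V$ be the set of states reachable from $s_*$ by words over $\Pi_2$. Let $\mathcal G_3$ be the event $|V|\ge(1-\gamma)k'$. The set $V$ is nonempty and closed under $g$ independent random maps, so
\[
1-\Pr(\mathcal G_3)
\le\sum_{1\le j\le(1-\gamma)k'}\binom{k'}{j}\Bigl(\frac{j}{k'}\Bigr)^{gj}
\le\sum_{1\le j\le(1-\gamma)k'}\Bigl(e\,(j/k')^{g-1}\Bigr)^{j}
\le\sum_{1\le j\le k'}\Bigl(\frac{j}{2k'}\Bigr)^{j}
\le\frac{2}{k'} .
\]
On $\mathcal G_1\cap\mathcal G_2$, breadth-first search with signatures finds all of $V$ in polynomial time. For each state of $V$ it produces an access word of length less than $k'$. Number these states $0,\dots,|V|-1$ in order of discovery.

\emph{Step 4: reading the digits.}
For each $(s,a)\in V\times\Pi_3$, in a fixed order, the algorithm finds the signature of the next state. If that state lies in $V$, the algorithm records its number. Otherwise it skips the pair. Let $\rho$ be the number of recorded values. The algorithm returns the integer $Y$ that has these values as its digits in base $|V|$.

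Condition on any values of the columns of $b$, $\Pi_1$ and $\Pi_2$ for which $\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$ holds. The next states examined in this step are independent and uniform on $F$. Each pair is skipped with probability at most $\gamma$. By Markov's inequality, the event
\[
\mathcal G_4=\bigl\{\rho\ge(1-2\gamma)\,|V|\,|\Pi_3|\bigr\}
\]
has conditional probability at least $1/2$. Given also the set of skipped pairs, the recorded values are independent and uniform on $\{0,\dots,|V|-1\}$. So $Y$ is uniform on $\{0,\dots,|V|^\rho-1\}$. On $\mathcal G_4$, for large $k$,
\[
\rho\log|V|\ \ge\ (1-4\gamma)\,k'q\,\log\bigl((1-\gamma)k'\bigr)\ \ge\ (1-5\gamma)\,kq\log(3kq)\ \ge\ d .
\]
The condition $p\preceq Y$ prescribes $Y$ modulo $2^{|p|}$. For $|p|\le d$ we have $2^{|p|}\le|V|^\rho$, so its conditional probability is at least $2^{-|p|-1}$.

Take $\mathcal G=\mathcal G_1\cap\dots\cap\mathcal G_4$. The events $\mathcal G_1,\mathcal G_2,\mathcal G_3$ are independent. Hence, for large $k$,
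\[
\Pr\bigl(\mathcal G\cap\{p\preceq Y\}\bigr)\ge k^{-4}\,(1-o(1))\cdot\tfrac12\cdot2^{-|p|-1}\ge k^{-5}2^{-|p|}. \qedhere
\]
\end{proof}

\section{Evaluating Formulas Along the Depth -- Details}
\label{app:gates}

Let $\Gamma=\{0,1\}\times\{0,1\}\times\{1,\dots,5\}$. We identify $\Gamma$ with a subset of $\Sigma$ so that the input letter $x\in\{0,1\}$ is $(x,0,1)$. A letter $(x,y,r)$ carries the input bit, a scratch bit, and a register.

A \emph{gate} is one of the following machines, each with at most two states. The subscript $\tau$ denotes time.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item $\cpy$ has one state and outputs its input letter, for every letter of $\Sigma$.
\item $\mathsf{load}$ maps $(x,y,r)$ to $(x,x,r)$.
\item $\mathsf{delay}$ maps $(x_\tau,y_\tau,r_\tau)$ to $(x_\tau,y_{\tau-1},r_\tau)$.
\item $\mathsf{perm}_{\pi_0,\pi_1}$ maps $(x,y,r)$ to $(x,y,\pi_y(r))$, where $\pi_0,\pi_1$ are permutations of $\{1,\dots,5\}$.
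\item $\mathsf{vote}_a$, for $a\in\{0,1\}$, maps $(x,y,r)$ to $(x,y,1)$. It votes for $a$ if $r\ne1$.
\end{itemize}
In all other cases a gate abstains. Gates other than $\cpy$ treat letters outside $\Gamma$ as the letter $0$.

We use the following consequence of \cite{Spira,Barrington}. From a Boolean formula one can compute, in polynomial time, a list of triples $(i,\pi_0,\pi_1)$ with this property. On an assignment $z$, apply the permutations $\pi_{z_i}$ in the order of the list. The result is a $5$-cycle if the formula is true, and the identity if it is false.

\begin{lemma}
\label{lem:gates}
From a description $(n,\Phi_0,\Phi_1)$ one can compute, in polynomial time, a sequence of gates with the following property. Suppose that consecutive layers run these gates in order at all times after $R$, with any number of $\cpy$ layers inserted. Suppose that the first of these layers receives the input bit at all times after $R$. Then at every time $\tau\ge R+n$, these layers cast as many votes for $a$ as there are formulas in $\Phi_a$ satisfied by the last $n$ input bits.
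\end{lemma}

\begin{proof}
Treat the formulas one after another. For each triple $(i,\pi_0,\pi_1)$ of a formula in $\Phi_a$, use $\mathsf{load}$, then $n-i$ copies of $\mathsf{delay}$, and then $\mathsf{perm}_{\pi_0,\pi_1}$. After the last triple, use $\mathsf{vote}_a$.

At times after $R$, every letter lies in $\Gamma$ and its first coordinate is the input bit. After $\mathsf{load}$ and $j$ delays, the scratch bit at a time $\tau>R+j$ is the input bit from time $\tau-j$. This does not depend on the states of the gates at time $R$. For $\tau\ge R+n$, each $\mathsf{perm}$ gate therefore sees the correct variable. The register starts each formula at $1$, and it differs from $1$ at the end exactly when the formula is true.
\end{proof}

\section{The Core -- Details}
\label{app:core}

\subsection{The Host}

The \emph{host} is a one-tape Turing machine with an additional register. The register holds a word $v$ over $\Pi$ and is initially empty. Besides its ordinary steps, the host has four instructions.
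\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(H1)] Put the first probe letter in front of $v$.
\item[(H2)] Replace the first letter of $v$ by the next probe letter, in cyclic order.
\item[(H3)] Receive the bit $\ask(v)$ and empty the register.
\item[(H4)] Issue a gate.
\end{itemize}
Instructions (H1) and (H2) can build any word over $\Pi$, from its last letter to its first, in at most $q$ steps per letter.

The host starts with $|\Pi|$ and $g$ on its tape. It runs \textsc{Read} and obtains $Y$. It then runs $U$ with the binary digits of $Y$ as the program tape. It converts the output of $U$ to gates by Lemma~\ref{lem:gates}, issues these gates in order, and halts. All queries precede all gates. The states and the tape alphabet of the host do not depend on $\eta$, $q$ or $k$.

\subsection{One Layer as One Step of a Queue Machine}

Call the whole word that one layer passes to the next a \emph{stream}. Positions in a stream are time steps. We reserve an idle letter $\circ$, two end markers $E_0,E_1$, a separator $\$$, and a set $\mathsf S$ of control letters that contains $\halt$. These letters are distinct and lie outside $\Gamma$. A stream is in \emph{standard form} if it reads
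\[
\circ^{\,i}\ s\ \omega\ E_\beta\ z,\qquad i\ge1,\quad s\in\mathsf S,
\]
where the \emph{queue} $\omega$ is nonempty and contains no end marker. The \emph{tail} $z$ is arbitrary.

A \emph{rule set} assigns an action to each control letter $s\ne\halt$ and each first queue letter $a$. There are two kinds of action.

\emph{An ordinary step} is given by a control letter $s'$, two words $\alpha_0,\alpha_1$, and a gate $G$. It maps
\begin{equation}
\label{eq:ord}
\circ^{\,i}\ s\ a\,\omega\ E_\beta\ z
\quad\longmapsto\quad
\circ^{\,i+1}\ s'\ \omega\,\alpha_\beta\ E_{\beta'}\ G(z').
\end{equation}
Here $z'$ is $z$ without its first $|\alpha_\beta|$ letters. The bit $\beta'$ is the parity of the letter that the new marker overwrites. Thus the step pops $a$, appends $\alpha_\beta$, and moves the marker $|\alpha_\beta|$ positions to the right. The rest of the tail keeps its position.

\emph{A query step} is given by a control letter $s'$. For a word $\omega$ that does not contain $\$$, it maps
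\begin{equation}
\label{eq:query}
\circ^{\,i}\ s\ a\,\omega\ \$\ z
\quad\longmapsto\quad
\circ^{\,i+1}\ s'\ \omega\ E_0\ \theta_*(z).
\end{equation}
Here $\theta_*(z)$ is the output of the table $\theta$ itself on the word $z$, started in the state $s_*$.

Both maps can be carried out with no delay by finitely many states. The layer copies the idle letters. It outputs $\circ$ on reading $s$, and $s'$ on reading $a$. It then remembers $(s,a)$ and copies until it meets the marker, or $\$$ in a query step. In an ordinary step it writes $\alpha_\beta E_{\beta'}$ and enters the initial state of $G$. In a query step it writes $E_0$ and jumps to $s_*$.

Two more cases are needed. If the control letter is $\halt$, the layer outputs it and enters $\cpy$. If the first letter of the stream is not $\circ$, the layer overwrites the beginning of the stream with a fixed initial configuration $\circ\,s_0\,\omega_0E_0$ and enters $\cpy$. This second case occurs in layer $1$.

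The states just described, including the start state and the gates, form the \emph{core}. Its entries abstain, except in the voting gates. Unspecified entries are filled in arbitrarily with transitions to $\cpy$ that abstain. The only transitions that leave the core are the jumps to $s_*$.

\subsection{Simulating the Host}

\begin{lemma}
\label{lem:sim}
There is an absolute constant $\sigma$ such that the following holds for $q>\sigma$. There are a set $\Sigma_0\supset\Gamma$ of $\sigma$ reserved letters, a rule set, and an initial configuration that simulate the host, with $\Pi=\Sigma\setminus\Sigma_0$. A run of $N$ instructions takes $O(N^2)$ steps and ends with the control letter $\halt$. The bit $\ask(v)$ is the parity of the last letter of $\theta_*(v)$. Each issued gate is used in exactly one step, in the order of issue, and all other ordinary steps use $\cpy$.
\end{lemma}

\begin{proof}
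Reserve further letters $\P$, $\ddagger$, a tick $\tick$, a filler, and the letters needed to write the host's tape with its head position and state. Between instructions, the queue is
\[
\P\ \ \tick^{|v|}\ \ \ddagger\ \ \xi\ \ \$\ \ v ,
\]
where $\xi$ is the annotated tape. A \emph{turn} pops every letter of the queue once and appends a replacement of bounded length. The next turn begins when $\P$ is popped again.

An ordinary step of the host is a local change of $\xi$. It takes one turn, with a bounded number of tape letters held in the control. Instruction (H1) takes one turn, which inserts a tick after $\P$ and the first probe letter after $\$$. Instruction (H2) takes one turn, which replaces the letter after $\$$ by its successor. Instruction (H4) takes one turn, in which a single step uses the issued gate.

For (H3), pop $\P$ with a query step. The queue becomes $\tick^{|v|}\ddagger\xi$, and the tail begins with $\theta_*(v)$. In each of the next $|v|$ steps, pop a tick and append one filler. Each of these steps moves the marker by one position. The last of them overwrites the last letter of $\theta_*(v)$, so the marker is now $E_\beta$ with $\beta=\ask(v)$. Pop $\ddagger$ and append the word $\beta\,\$\,\P\,\ddagger$. Then pass once over the letters that precede $\P$, deleting the fillers and moving $\beta$ into the control. The queue is now $\P\ddagger\xi\,\$$, which is the required layout with $v$ empty. One more turn updates the state of the host.

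Each instruction takes $O(1)$ turns, and the queue has length $O(N)$. A probe letter is only ever popped and appended again, possibly as its successor, within a single step. It is never stored in the control letter. So the set $\mathsf S$ and all other reserved letters are independent of $\eta$, $q$ and $k$.
\end{proof}

The resulting core has $c$ states, where $c$ depends on $\eta$ and $q$ but not on $k,\ell,m,n,t$ or the target. Number these states $1,\dots,c$, with the start state first. Let $F=\{c+1,\dots,k\}$ be the set of \emph{free} states, and put $k'=k-c$ and $s_*=c+1$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Take $\sigma$ from Lemma~\ref{lem:sim}, and then take $g$ and $q_0$ from Lemma~\ref{lem:read}. Fix $q\ge q_0$, and let $k$ be large.

\subsection{The Lower Bound}

\paragraph{An event of inverse polynomial probability.}
Let $\mathcal E$ be the set of tables that satisfy three conditions.
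\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(E1)] The entries of the states $1,\dots,c$ are those of the core.
\item[(E2)] On every nonzero letter, every free state moves to a free state.
\item[(E3)] The transitions of the free states on the letter $0$ form a tree on $F\cup\{\cpy\}$, directed toward $\cpy$.
\end{itemize}
These conditions concern disjoint sets of entries, so they are independent. Condition (E1) has probability $(3kq)^{-cq}$. Since $(k'/k)^{k'}=(1+c/k')^{-k'}\ge e^{-c}$, condition (E2) has probability at least $e^{-c(q-1)}$. By Cayley's formula there are $(k'+1)^{k'-1}$ trees on $k'+1$ labeled vertices, and each has one orientation toward $\cpy$. So (E3) has probability
\[
\frac{(k'+1)^{k'-1}}{k^{k'}}\ \ge\ \frac1{k'}\Bigl(\frac{k'}{k}\Bigr)^{k'}\ \ge\ \frac{e^{-c}}{k}.
\]
Altogether,
\begin{equation}
\label{eq:E}
w(\mathcal E)\ge(3ekq)^{-cq}\,k^{-1}.
\end{equation}
The letter $0$ is not a probe letter. Hence, conditionally on $\mathcal E$, the next states and outputs on $F\times\Pi$ form a random machine on $(F,\Pi)$. By (E2), the answers in Lemma~\ref{lem:sim} are the answers of this machine. So Lemma~\ref{lem:read} applies conditionally on $\mathcal E$.

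\paragraph{The cascade computes the program's predictor.}
Let $p$ be a program that is counted in $\mu_{d,t}(f)$. Then $n\le t$, because $n$ is printed in unary. We claim that
\begin{equation}
\label{eq:claim}
\theta\in\mathcal E\cap\mathcal G\cap\{p\preceq Y\}\quad\Longrightarrow\quad f_\theta=f .
\end{equation}
On this event the host obtains $Y$, runs $U$ on $p$, and issues the gates of Lemma~\ref{lem:gates} for a description of $f$. It halts after $(k+t)^{O(1)}$ instructions. By Lemma~\ref{lem:sim}, the initialization and the simulation together take $\ell_0\le(k+t)^{O(1)}$ layers. Put $R=\ell_0k$. If $C$ is large enough, then $\ell\ge\ell_0$ and $m\ge R+n$. In particular, the first $R$ input letters are zeros.

We show the following by induction on $i\le\ell_0$.
\begin{quote}
The stream output by layer $i$ is in standard form, with its marker among the first $ik$ positions. At all times after $ik$, layer $i$ is in a state of its gate, where the gate of layer $1$ and of a query layer is $\cpy$. If no gate has been issued so far, the stream agrees with the input at all positions after $ik$.
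\end{quote}
For $i=1$ this holds because the initial configuration has constant length, which is at most $k$. An ordinary step moves the marker by a constant, so it preserves the statement.

Now suppose that layer $i+1$ performs a query step. No gate has been issued yet, and the marker moves to the left. After the jump to $s_*$, conditions (E2) and (E3) keep the layer in $F\cup\{\cpy\}$. At the positions $ik+1,\dots,(i+1)k$ it reads zeros, by the induction hypothesis. By (E3), it is then in the state $\cpy$. It stays there and copies the rest of the stream. This completes the induction.

Each layer above $\ell_0$ meets the control letter $\halt$ within the first $R$ positions. It leaves the stream unchanged and enters $\cpy$. Thus, at all times after $R$, the cascade consists of the issued gates in order, with $\cpy$ layers inserted.

Consider the time $\tau=m+1+j$, which is at least $R+n$. The last $n$ input bits are $0^{n-1-j}1x^j$, the encoding of the context. By Lemma~\ref{lem:gates}, the numbers of votes equal the numbers $N_0,N_1$ defined by the description. This proves (\ref{eq:claim}).

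\paragraph{Summing over programs.}
The halting programs are prefix-free, so the events $\{p\preceq Y\}$ are disjoint. By (\ref{eq:claim}), Lemma~\ref{lem:read} and (\ref{eq:E}),
\[
w(f)\ \ge\ w(\mathcal E)\sum_p k^{-5}2^{-|p|}\ \ge\ (3ekq)^{-cq}\,k^{-6}\,\mu_{d,t}(f),
\]
where the sum runs over the programs counted in $\mu_{d,t}(f)$. The right side is at least $k^{-C}\mu_{d,t}(f)$ for a suitable constant $C$.

\subsection{The Upper Bound}

For each table $\theta$, form a program with three parts. The first is a fixed prefix. The second consists of self-delimiting codes for $k,\ell,m,n$, of total length at most $2\log(k\ell mn)+4$. The third is the index of $\theta$, in $\lceil\log|\Theta|\rceil$ bits. This program simulates the cascade on all contexts and prints a description of $f_\theta$. Different tables give different programs. Hence
\[
\mu(f)\ \ge\ 2^{-O(1)}\,(k\ell mn)^{-2}\,\frac{|\{\theta:f_\theta=f\}|}{|\Theta|}\ =\ 2^{-O(1)}\,(k\ell mn)^{-2}\,w(f).
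\]
This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Complexity, Regret, and the Role of the Architecture -- Details}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
Sum (\ref{eq:main}) over $f\in\Ball$ to get the first statement. If $K^t(f)\le d$, then $\mu_{d,t}(f)\ge2^{-K^t(f)}$, which gives the right side of (\ref{eq:K}). The left side follows from (\ref{eq:main}) and Levin's coding theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
For $u\in\{0,1\}^j$, let $f_u$ give probability $3/4$ to $x_i=u_i$ at each position $i\le j$, and probability $1/2$ to each value at the later positions. A description consists of two copies, in $\Phi_{u_i}$, of the conjunction stating that the context has length $i-1$, for each $i\le j$. It is printed in time $k^{O(1)}$ by a program of length $j+O(\log k)$.

For large $C'$, this length is at most $d$ and Theorem~\ref{thm:main} applies. It gives $-\log w(f_u)\le j+C'\log k$ for all $u$. The $2^j$ predictors $f_u$ are distinct, so at most $2^{j-1}$ of them have mass above $2^{1-j}$.
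\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arch}]
Each program $Au$ is counted in $\mu_{d,t}(f_u)$. Therefore $\mu_{d,t}(f)\ge2^{-|A|}w_A(f)$, and Theorem~\ref{thm:main} gives
\[
w(f)\ge2^{-\Delta}\,w_A(f)\qquad\text{for every $f$.}
\]
Summing over $\Ball(P,\epsilon^2)$ proves (a). Multiplying by $P_f(x^n)$ and summing over $f$ proves (b). By Kraft's inequality, the predictors with $w_A(f)<2^{-K(f)}/k$ have total $w_A$-mass at most $1/k$. All other predictors satisfy the bound in (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:need}]
(a) The source is $P_f$ for a predictor $f$ with values in $\{1/8,1/2,7/8\}$. For $T\le j<2T$ and $a\in\{0,1\}$, put in $\Phi_a$ six copies of the conjunction stating that the context has length $j$ and that $x_{j+1-T}=a$. This describes $f$. A program of length $O(\log k)$ prints the description in time $k^{O(1)}$. Now apply Theorem~\ref{thm:main}.

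For the other two parts, note that the entropy of the source per bit is $(1+h(1/8))/2<0.772$, where $h$ is the binary entropy. So every predictor in $\Ball(P,1/10)$ has expected loss at most $0.872$ per bit.

(b) The expected loss on the first half is at least $T$. Let $S$ consist of the bit $X_T$ and the states of all layers just before it is read. Then $S$ takes at most $2k^\ell$ values, and it determines the model's conditional distribution for the second half. The second half is marginally uniform, so the expected loss on it is at least
\[
H(X_{T+1}^{2T}\mid S)\ \ge\ T-\ell\log k-1\ \ge\ 3T/4 .
\]
The loss per bit is thus at least $0.875$, and no model lies in $\Ball(P,1/10)$.

(c) Fix a context, and condition on the next states and outputs in all the tables. This determines which entry each layer uses. The $\ell$ votes are then independent and uniform on $\{0,1,\bot\}$. By Hoeffding's inequality, $N_0$ and $N_1$ both lie within $\ell/100$ of $\ell/3$, except with probability at most $4e^{-\ell/5000}$.

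Call the context \emph{exceptional} if this fails. At any other context the prediction lies in $[0.48,0.52]$, so the loss is at least $0.943$. Draw a sequence from $P$ and a uniform position in it. For a model in $\Ball(P,1/10)$, the resulting context must be exceptional with probability at least $1-0.872/0.943>1/14$. By Markov's inequality, such models have prior mass at most $56\,e^{-\ell/5000}$.

By (b), this mass is zero unless $\ell>(T/4-1)/\log k$. The two bounds together prove (c).
\end{proof}

\end{document}
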